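# Adaptive LQ control converges as fast as known-parameter control, up to logarithmic factors, for Gaussian systems with a nonsingular indefinite weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the average cost of a discrete-time linear quadratic system can approach its optimal value when the system matrices are unknown and the state weight is nonsingular but possibly indefinite. The noise is Gaussian and nondegenerate, and a fixed terminal penalty is charged. The horizon $T$ is known, as is a bound on the system matrices, the noise, the stabilization effort and the optimal cost. No solvability margin for the Riccati equation is assumed. Let $J_\rho$ be the optimal average cost after $\rho I$ is added to both weights, and let $G_T=\min_{0<\rho\le1}\{T(J_\rho-J_0)+1/\rho\}$. When the matrices are known, the least mean absolute deviation of the total cost from $TJ_0$ has exact order $G_T$. One adaptive control attains this order, within a factor $\log^3T$, on all these systems at once. Near every system whose state matrix is bounded away from zero, expected regret of order $G_T$ is also unavoidable for adaptive controls, whereas $O(\log T)$ is possible with known matrices.

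## I. Introduction

A linear quadratic (LQ) regulator is computed from an algebraic Riccati equation (ARE) whose coefficients are seldom known exactly. An adaptive control estimates them during operation, and the theory has to say how much is lost in doing so.

Guo [2] showed that nothing is lost in the long run for controllable and observable systems. Continuous time was treated in [3], and under stabilizability and detectability in [4]. Liu and Zhao [1] allow an indefinite state weight $Q$ and assume only that the ARE has a stabilizing solution. They conclude that adaptive and known-parameter control reach the same limiting cost. This leads to the question studied here: *do they also reach it at the same speed?*

For $Q>0$ the answer is known. The total cost fluctuates on the scale $\sqrt T$ even under the optimal feedback [5]. The regret of learning has the same order up to logarithms [6], [7], with lower bounds in [7]–[9]. Recent work on other regret rates [10], [11] retains $Q\ge0$. When $Q$ is indefinite, the Riccati solution is no longer a Lyapunov function, and a small net cost may be the difference between large expenses and large rewards. Neither speed is then uniformly of square-root order. To our knowledge, the two have not been compared in this setting.

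We show that one explicit quantity governs both, for each system and each large horizon. Our control adds $\rho I$ to the weights and lowers $\rho$ as the observed signal energy grows, in the manner of self-confident step sizes [12]. It selects models optimistically [13], with the confidence sets and update times of [6]. Between updates it resets the state by a switching rule of the type in [14]. The regret lower bound uses perturbations that are invisible in closed loop, an idea of Polderman [15] developed in [7].

Under Assumption 1 below, with $Q$ nonsingular and Gaussian noise, we obtain the following.

1. With known parameters, the least mean absolute excess cost has exact order $G_T$, among all admissible controls, linear or not.
2. One adaptive control attains this order within $\log^3T$. It is given neither a stabilizing gain, nor the noise covariance, nor a solvability margin.
3. Near any system with $A$ bounded away from zero, the expected regret of learning is at least of order $G_T$. There, up to logarithms, the price of learning equals the fluctuation that remains when nothing has to be learned.

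Section II sets up the problem, and Section III gives the control and the theorems. The proofs are in Section IV and do not use the results of [1]. Section V concludes.

## II. Problem Formulation

### A. LQ optimal control

The system is
$$x(t+1)=Ax(t)+Bu(t)+Dw(t),\qquad x(0)=0,\tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and the $w(t)$ are independent standard Gaussian vectors. The matrices $A,B,D$ are unknown. The weights are known, with $R>0$ and $Q$ symmetric and nonsingular. After linear changes of $x$ and $u$ we may take $Q=\operatorname{diag}(\pm1)$ and $R=I$.

Write $\theta=[A,B]$, $\varphi=[x;u]$, $d(t)=Dw(t)$, $W=DD^{\mathsf T}$ and $\mathcal Q=\operatorname{diag}(Q,I)$. For a symmetric matrix $X$, put $X[x]=x^{\mathsf T}Xx$. The stage cost is $q_0$, where
$$q_\rho(\varphi)=x^{\mathsf T}Qx+|u|^2+\rho|\varphi|^2 .$$
For sequences, $\|\cdot\|$ is the $\ell^2$ norm. Along solutions of (1) it is taken over $0\le t<T$.

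Call $\theta$ *regular* if the ARE
$$X=Q+A^{\mathsf T}XA-A^{\mathsf T}XB(R+B^{\mathsf T}XB)^{-1}B^{\mathsf T}XA\tag{2}$$
has a stabilizing solution with $R+B^{\mathsf T}XB>0$. This is the assumption of [1], together with the sign condition that makes the associated feedback a minimizer.

**Definition 1.** A *path* of $\theta$ from $\xi$ is a square-summable sequence $\varphi$ with $x(0)=\xi$ and $x(t+1)=\theta\varphi(t)$. The class $\Theta_M$ consists of all $\theta$ with $\|\theta\|\le M$ such that

- (i) some gain $K$ satisfies $\sum_{t\ge0}\|[I;K](A+BK)^t\|\le M$;
- (ii) every path satisfies $\sum_tq_0(\varphi(t))\ge-M|x(0)|^2$.

**Assumption 1.** For a known number $M$, we have $\theta\in\Theta_M$ and $M^{-1}I\le W\le MI$.

**Remark 1.** Every regular $\theta$ lies in some $\Theta_M$. The class is compact. Indeed, (i) passes to limits by Fatou's lemma, and (ii) does so because a path varies continuously with $\theta$ when $u-Kx$ is held fixed. In particular, $\Theta_M$ may contain boundary systems for which (2) has no stabilizing solution.

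For $\rho\ge0$ define
$$X_\rho[\xi]=\inf_{\text{paths from }\xi}\sum_tq_\rho(\varphi(t)),\qquad J_\rho=\operatorname{tr}(X_\rho W).$$
For regular $\theta$, the matrix $X_0$ is the stabilizing solution of (2), and $J_0$ is the optimal cost considered in [1].

With an indefinite weight, a finite-horizon cost can be unbounded below unless the final state is charged. We therefore fix $\sigma\ge4M^2$ and define the *excess cost*
$$Z_T=\sum_{t<T}q_0(\varphi(t))+\sigma|x(T)|^2-TJ_0 .$$

**Definition 2.** A control is *admissible* if $u(t)$ is a measurable function of $x(0),\dots,x(t)$ and an independent random seed, and $E\|u\|^2<\infty$.

The quantity $E|Z_T|/T$ measures the distance of the realized average cost from $J_0$, and $EZ_T$ is the *regret*.

Throughout, $c,C>0$ depend only on $n,m,M,\sigma$ unless stated otherwise. The horizon $T$ is assumed to exceed a threshold depending on the same data.

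### B. The regularized Riccati equation

We use the following standard fact [16]. Suppose that $(A,B)$ is stabilizable and that a quadratic cost is at least $\varepsilon\|\varphi\|^2$ on paths from $0$, for some $\varepsilon>0$. Then its ARE has a unique stabilizing solution. This solution gives the minimal cost over paths, and the matrix inverted in the ARE is positive definite.

By (ii), this applies to $q_\rho$ for every $\rho>0$. By the implicit function theorem, $X_\rho$ is then continuous on $\Theta_M$. Put
$$H_\rho=(1+\rho)I+B^{\mathsf T}X_\rho B,\qquad L_\rho=-H_\rho^{-1}B^{\mathsf T}X_\rho A,\qquad F_\rho=A+BL_\rho .$$
With $z_\rho(\varphi)=H_\rho^{1/2}(u-L_\rho x)$, completion of squares gives
$$q_\rho(\varphi)+X_\rho[\theta\varphi]-X_\rho[x]=|z_\rho(\varphi)|^2 .\tag{3}$$

Definition 1 gives $-MI\le X_\rho\le(1+\rho)M^2I$, and $X_\rho\downarrow X_0$ as $\rho\downarrow0$. At $\rho=0$ the left side of (3) is therefore a positive semidefinite form $\Pi[\varphi]$, and we set $z_0(\varphi)=\Pi^{1/2}\varphi$. By (3), $|z_\rho(\varphi)|\le C|\varphi|$ for $0\le\rho\le2$, even if $L_\rho$ is large.

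Summing (3) along (1) yields
$$Z_T+\rho\|\varphi\|^2=T\omega(\rho)+\|z_\rho\|^2+(\sigma I-X_\rho)[x(T)]+N^\rho_T,\tag{4}$$
where $\omega(\rho)=J_\rho-J_0$ and $N^\rho$ is the martingale
$$N_T^\rho=\sum_{t<T}\big(2d(t)^{\mathsf T}X_\rho\theta\varphi(t)+X_\rho[d(t)]-J_\rho\big).$$
In particular, every admissible control satisfies
$$EZ_T\ge E\|z_0\|^2\ge0 .\tag{5}$$
By the choice of $\sigma$, (5) holds on all of $\Theta_{2M}$.

The central quantity of this paper is
$$G_T=G_T(\theta)=\min_{0<\rho\le1}\Big\{T\omega(\rho)+\frac1\rho\Big\}.\tag{6}$$
We also need the stationary energy $\mathcal E_\rho=\sum_{t\ge0}\|[I;L_\rho]F_\rho^tD\|_F^2$.

**Lemma 1.** Under Assumption 1, $\omega$ is continuous, concave and strictly increasing. For $0<\rho\le2$ the following hold.

1. $J_s\le J_\rho+(s-\rho)\mathcal E_\rho$ for $s\ge0$, and $c\rho\le\rho\mathcal E_\rho\le\omega(\rho)\le C$.
2. $J_\rho-J_s\le(2\rho/s)(J_{2\rho}-J_\rho)$ for $s>0$.
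3. If $\varphi,e\in\ell^2$ and $x(t+1)=\theta\varphi(t)+e(t)$, then
$$\sqrt\rho\,\|\varphi\|\le\|z_\rho(\varphi)\|+C(|x(0)|+\|e\|).\tag{7}$$
4. $c\sqrt T\le G_T\le CT$, and $\rho_0=2/G_T$ satisfies $G_T/2\le T\omega(\rho_0)\le2G_T$.

### C. Least squares estimation and a safe mode

The estimates are
$$V(t)=I+\sum_{s<t}\varphi(s)\varphi(s)^{\mathsf T},\qquad\hat\theta(t)=\sum_{s<t}x(s+1)\varphi(s)^{\mathsf T}\,V(t)^{-1},$$
$$\hat W(t)=\frac1t\sum_{s<t}\big(x(s+1)-\hat\theta(t)\varphi(s)\big)\big(x(s+1)-\hat\theta(t)\varphi(s)\big)^{\mathsf T}.$$

By compactness, there are gains $K_1,\dots,K_{i_0}$ and an integer $h$ such that every $\theta\in\Theta_M$ has $\|(A+BK_i)^h\|\le1/4$ for some $i$. The *safe mode* applies one of these gains for a block of $h$ steps. It keeps the gain if $|x|$ has been at least halved, and otherwise moves to the next gain in cyclic order. Let $\bar d=\max_{t<T}|d(t)|$.

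**Lemma 2.** If $\theta\in\Theta_M$ and the safe mode runs from time $b$, then $|\varphi(t)|\le C2^{-(t-b)/h}|x(b)|+C\bar d$. The same bound holds for the state when the mode ends.

## III. Main Results

We begin with the benchmark. In the first theorem, the infima are over all admissible controls, which may depend on $(\theta,D)$.

**Theorem 1 (Known Parameters).** Under Assumption 1,
$$cG_T\le\inf_uE|Z_T|\le CG_T,\qquad 0\le\inf_uEZ_T\le C\log T .$$

Thus knowledge of the system makes the mean of $Z_T$ small, but no control brings its absolute size below order $G_T$.

We next define the adaptive control $u^*$. Let $\ell=\log T$, $\Lambda=\kappa'\ell$ and $r(t)=\Lambda^2+\operatorname{tr}V(t)$, where $\kappa,\kappa'\ge1$ are constants. The following cycle is repeated until time $T$.

1. Run the safe mode for $\lceil\kappa\ell\rceil$ steps.
2. At the time $a$ so reached, set $\rho=\Lambda/\sqrt{r(a)}$. Choose, breaking ties lexicographically,
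$$\tilde\theta\in\arg\min\Big\{\operatorname{tr}\big(X_\rho(\vartheta)\hat W(a)\big):\ \vartheta\in\Theta_M,\ \|(\vartheta-\hat\theta(a))V(a)^{1/2}\|_F^2\le\kappa\ell\Big\}.\tag{8}$$
3. Apply $u=L_\rho(\tilde\theta)x$ until the first time $b$ at which $\det V(b)>2\det V(a)$ or $b=\min(2a,T)$. The interval $[a,b)$ is called an *episode*.

There is also an abort rule, as in [8]. If the set in (8) is empty, or if step 3 is about to produce $|\varphi(t)|>T$, the safe mode is used for all the remaining time.

**Theorem 2 (Adaptive Rate).** There are $\kappa,\kappa'$, depending only on $n,m,M,\sigma$, such that the following holds under Assumption 1. With probability at least $1-CT^{-6}$, the control $u^*$ gives
$$Z_T\le T\omega(s)+\frac{C\log^3T}{s}\qquad\text{for all }s\in(0,1].\tag{9}$$
Moreover,
$$E|Z_T(u^*)|\le C\,G_T\log^3T\le C\log^3T\,\inf_uE|Z_T(u)| .$$

This answers the question of the introduction. It also bounds the regret of $u^*$, and the next theorem shows that this bound is locally sharp. All systems in its statement have the same $D$.

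**Theorem 3 (Regret Lower Bound).** Under Assumption 1, there are regular systems $\theta^1,\theta^2\in\Theta_{2M}$, depending on $T$, with
$$\|\theta^i-\theta\|\le CG_T(\theta)^{-1/2},\qquad G_T(\theta^i)\le CG_T(\theta),$$
such that every control law admissible for both satisfies
$$\max_{i=1,2}E_{\theta^i}Z_T\ge c\|A\|^2G_T(\theta)-C .$$

**Remark 2.** The two systems are no harder than $\theta$ as measured by $G_T$. So when $\|A\|$ is bounded below, no control improves uniformly on the function $G_T$ by more than a constant factor, even within distance $CT^{-1/4}$ of $\theta$. The theorem says nothing at $A=0$, where $u=0$ is optimal for every $B$ allowed by the class.

If $H_0=I+B^{\mathsf T}X_0B$ is positive definite, then $L_0$ and $F_0$ are defined as above, and $G_T$ can be read off the closed loop.

**Theorem 4 (Closed-Loop Formula).** Suppose that Assumption 1 holds and $H_0\ge h_0I$ with $h_0>0$. Then, with constants that may also depend on $h_0$,
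$$G_T\asymp\min_{k\ge1}\Big\{\frac Tk+k\sum_{t<k}\|F_0^t\|^2\Big\}.$$

**Remark 3.** A fixed regular system thus has $G_T\asymp\sqrt T$, with constants depending on the system. For a boundary example, take $Q=-1$, $A=B=1/2$ and $D=1$. A path from $\xi$ costs $-2\xi^2+\frac12\|u-x\|^2$. The feedbacks $u=(1-\varepsilon)x$, $\varepsilon\downarrow0$, show that $X_0=-2$. Hence $H_0=1/2$, $F_0=1$ and $G_T\asymp T^{2/3}$.

**Remark 4.** Without a lower bound on $H_0$, closed-loop poles do not control the rate. For $0<\alpha<1$, take $D=I$ and
$$Q=\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad A=\begin{pmatrix}0&\alpha\\0&1/2\end{pmatrix},\qquad B=\begin{pmatrix}\sqrt{1-\alpha^2}\\0\end{pmatrix}.$$
Substitution in the ARE gives
$$X_\rho=\operatorname{diag}\Big(\rho-1,\ \frac43\Big(1+\rho-\frac{(1-\rho^2)\alpha^2}{\alpha^2+\rho(2-\alpha^2)}\Big)\Big).$$
All these systems are regular and lie in $\Theta_4$. They share the solution $X_0=\operatorname{diag}(-1,0)$ and the closed-loop poles $0$ and $1/2$. Yet $\omega(\rho)\asymp\rho/(\alpha^2+\rho)$, so
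$$G_T\asymp\min\{T,\sqrt T/\alpha\}.$$
Apply Theorem 3 with $\alpha=T^{-1/2}$. For this $Q$, every adaptive control has worst-case regret at least $cT$ over the regular members of $\Theta_8$. Adaptive optimality under the assumption of [1] therefore cannot be uniform on bounded classes.

## IV. Proofs

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* The function $\omega$ is concave, being an infimum of affine functions, and it is continuous at $0$ because $X_\rho\downarrow X_0$.

Let $\psi$ be the $q_\rho$-optimal path from $\xi$. Using it for the cost $q_s$ gives
$$X_s[\xi]\le X_\rho[\xi]+(s-\rho)\|\psi\|^2 .\tag{10}$$
Sum (10) over the columns $\xi$ of $D$. Since $\mathcal E_\rho\ge\operatorname{tr}W\ge c$, this proves 1) and strict monotonicity.

For any path $\varphi$ from $\xi$, the difference $\varphi-\psi$ is a path from $0$ with the same $z_\rho$. By (3) and (ii),
$$\sum q_\rho(\varphi)=X_\rho[\xi]+\sum q_\rho(\varphi-\psi)\ge X_\rho[\xi]+\rho\|\varphi-\psi\|^2 .$$
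Consequently,
$$\sum q_s(\varphi)\ge X_\rho[\xi]+\rho\|\psi\|^2-2\rho\langle\varphi,\psi\rangle+s\|\varphi\|^2\ge X_\rho[\xi]+\rho(1-\rho/s)\|\psi\|^2 .$$
Thus $J_s\ge J_\rho+\rho(1-\rho/s)\mathcal E_\rho$. This gives $J_\rho-J_s\le\rho^2\mathcal E_\rho/s$, and at $s=2\rho$ it gives $\rho\mathcal E_\rho\le2(J_{2\rho}-J_\rho)$. Together these prove 2).

For 3), let $\varphi^e$ be the response to $x(0)$ and $e$ under $u=Kx$. By (i) and Young's inequality, $\|\varphi^e\|\le M(|x(0)|+\|e\|)$. The difference $\chi=\varphi-\varphi^e$ is a path from $0$, so $\rho\|\chi\|^2\le\sum q_\rho(\chi)=\|z_\rho(\chi)\|^2$. The triangle inequality gives (7).

The first claim in 4) follows from 1). Inserting $\rho_0$ in (6) gives $T\omega(\rho_0)\ge G_T/2$. The minimizer in (6) is at least $1/G_T$, so $T\omega(1/G_T)\le G_T$. Concavity then gives $T\omega(\rho_0)\le2G_T$. ∎

*Lemma 2.* Call a block *large* if it starts with $|x|\ge C_1\bar d$. For $C_1$ large enough, a large block that uses a gain with $\|(A+BK_i)^h\|\le1/4$ halves $|x|$. Any large block multiplies $|x|$ by at most $C$. Hence, in a string of consecutive large blocks, at most $i_0-1$ fail to halve $|x|$. A maximal such string starts either at time $b$ or with $|x|\le C\bar d$. This proves the bound at the ends of blocks, and the fixed block length extends it to all times. ∎

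### B. Proof of Theorem 1

*Upper bound on $E|Z_T|$.* Use $u=L_\rho x$ with the minimizer $\rho$ of (6). By Lemma 1,
$$E|x(T)|^2\le\mathcal E_\rho\le C/\rho,\qquad E\|\varphi\|^2\le T\mathcal E_\rho\le T\omega(\rho)/\rho\le G_T^2 .$$
Also $E(N_T^\rho)^2\le C(E\|\varphi\|^2+T)\le CG_T^2$. Since $z_\rho=0$, (4) gives $E|Z_T|\le CG_T$.

*Lower bound on $E|Z_T|$.* Fix an admissible control and put $\zeta=E|Z_T|$. By (4), the variable $Z_T-N_T^0$ is nonnegative, and its mean is at most $\zeta$. Therefore
$$E\|z_0\|^2\le\zeta,\qquad E|N_T^0|\le2\zeta .$$

Put $p(t)=X_0\theta\varphi(t)$. We have $\Pi\varphi=\mathcal Q\varphi+\theta^{\mathsf T}X_0\theta\varphi-[X_0x;0]$, where $\mathcal Q$ is orthogonal and $|\Pi\varphi|\le C|z_0|$. Since $X_0x(t+1)=p(t)+X_0d(t)$, it follows that
$$\|\varphi\|^2\le C(\|z_0\|^2+\|p\|^2+\|d\|^2).\tag{11}$$

We also have $\|X_0\|\ge c$. If $Q=I$, then $X_0\ge I$. Otherwise $\Pi\ge0$ forces $(1+M^2)\|X_0\|\ge1$. Hence the increment $\Delta(t)=N^0_{t+1}-N^0_t$ has conditional variance
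$$v(t)=4W[p(t)]+2\|D^{\mathsf T}X_0D\|_F^2\ge c(|p(t)|^2+1).$$
Given the past, $\Delta(t)$ is a quadratic polynomial in a Gaussian vector, so its fourth moment is at most $Cv(t)^2$. By the Paley–Zygmund inequality, the conditional mean of $\min(\Delta(t)^2,\lambda^2)$ is at least $c\min(v(t),\lambda^2)$ for every $\lambda>0$.

Let $U_t=\sum_{s<t}\Delta(s)^2$. Burkholder's weak-type inequality [17] states that $\lambda P(U_T>\lambda^2)\le3E|N_T^0|$. Integration gives $E\min(U_T,\lambda^2)\le12\lambda\zeta$. Moreover,
$$\sum_{t<T}\mathbf 1\{U_t\le\lambda^2\}\min(\Delta(t)^2,\lambda^2)\le2\min(U_T,\lambda^2).$$
So the same sum with $v(t)$ in place of $\Delta(t)^2$ has mean at most $C\lambda\zeta$. That sum is at least $\lambda^2$ when $U_T\le\lambda^2\le\sum v(t)$. We conclude that
$$P\Big(\sum_{t<T}v(t)\ge\lambda^2\Big)\le C\zeta/\lambda .\tag{12}$$

Since $\sum v(t)\ge cT$ always, (12) gives $\zeta\ge c\sqrt T\ge1$. By (11), (12) and Markov's inequality, $\|\varphi\|^2\le C_1\zeta^2$ with probability at least $3/4$, for a suitable $C_1$.

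Now take $\rho=1/\zeta$. Stop $N^\rho$ at the first $t$ with $\sum_{s\le t}|\varphi(s)|^2>C_1\zeta^2$. The stopped martingale has variance at most $C(\zeta^2+T)\le C\zeta^2$. Hence, with positive probability,
$$\|\varphi\|^2\le C_1\zeta^2,\qquad|N_T^\rho|\le C\zeta,\qquad|Z_T|\le C\zeta$$
hold together. On this event (4) gives $T\omega(1/\zeta)\le C\zeta$. Thus $G_T\le C\zeta$.

For the remaining claim we use a lemma.

**Lemma 3.** Let $\theta\in\Theta_M$, let $F=A+BL$ have spectral radius at most one, and put $\psi(t)=[I;L]F^t\xi$. For each $k\ge0$ there is a path $\varphi^1+\varphi^2$ from $\xi$, linear in $\xi$, such that $\varphi^1$ satisfies $u=Lx$, vanishes for $t\ge k$, and
$$\|\varphi^1\|^2\le C\sum_{t<k}|\psi(t)|^2,\qquad\|\varphi^2\|^2\le\frac{C|\xi|^2}{k+1}.$$

*Proof.* Let $\psi^K$ be the path from $\xi$ under $u=Kx$. For $k<n$, take $\varphi^1=0$ and $\varphi^2=\psi^K$.

Otherwise let $j=\lfloor k/n\rfloor$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F$. Define $f_i(0)=1$, $f_i(t)=-\lambda_i^t/j$ for $1\le t\le j$, and $f_i(t)=0$ for $t>j$. The convolution $f=f_1*\dots*f_n$ is real. Put $g=\delta_0-f$, where $\delta_0$ is the unit impulse. Since $\|f_i\|_{\ell^1}\le2$ and $\|\delta_0-f_i\|\le j^{-1/2}$, telescoping gives $\|g\|\le2^nj^{-1/2}$.

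Set $\varphi^1=f*\psi$ and $\varphi^2=g*\psi^K$. Their sum is $\psi+g*(\psi^K-\psi)$, which obeys the dynamics and starts at $\xi$. The polynomial $\sum_tf_i(t)s^{j-t}$ vanishes at $s=\lambda_i$. By the Cayley–Hamilton theorem, $\varphi^1(t)=0$ for $t\ge nj$. Young's inequality gives both bounds. ∎

*Bound on $EZ_T$.* A control that knows $\theta$ can recover the past disturbances. Let it respond to $\xi=d(T-1-k)$ with the path of Lemma 3 for $L=L_\rho$, and add these responses. By independence,
$$E(\|z_\rho\|^2+|x(T)|^2)\le\sum_{k<T}\frac C{k+1}\le C\log T,$$
uniformly in $\rho\in(0,1]$. By (4), $EZ_T\le T\omega(\rho)+C\log T$. Let $\rho\downarrow0$. Nonnegativity is (5). ∎

### C. Proof of Theorem 2

*Step 1: a good event.* By the abort rule and Lemma 2, we always have $|\varphi(t)|+|x(T)|\le C(T+\bar d)$. So $u^*$ is admissible and $EZ_T^2\le CT^6$. If $\bar d^2\le C\ell$, then $\operatorname{tr}V(T)\le CT^3$. In that case there are at most $C\ell$ episodes, since each but the last doubles either $\det V$ or the time.

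Write $\tilde X,\tilde L,\tilde F$ for $X_\rho,L_\rho,F_\rho$ evaluated at $\tilde\theta$. Outside an event of probability $CT^{-6}$, the following hold.

- (a) $\bar d^2\le C\ell$, and $\|(\hat\theta(t)-\theta)V(t)^{1/2}\|_F^2\le C\ell$ for all $t\le T$.
- (b) For every interval $\mathcal I\subset[0,T)$,
$$\Big\|\sum_{\mathcal I}\varphi d^{\mathsf T}\Big\|^2\le C\ell\Big(1+\sum_{\mathcal I}|\varphi|^2\Big),\qquad\Big\|\sum_{\mathcal I}(dd^{\mathsf T}-W)\Big\|^2\le C\ell(|\mathcal I|+\ell).$$
- (c) For every episode start $a$ and every $t\in[a,T]$,
$$\Big|\sum_{s=a}^{t-1}[I;\tilde L]\tilde F^{t-1-s}d(s)\Big|^2\le C\ell/\rho .$$

To see this, we use the self-normalized inequality [18, Theorem 1]. For each coordinate $d_i$, with probability at least $1-\varepsilon$,
$$\Big|V(t)^{-1/2}\sum_{s<t}\varphi(s)d_i(s)\Big|^2\le M\log\frac{\det V(t)}{\varepsilon^2}\quad\text{for all }t .$$
Apply it from each starting time, and note that $\hat\theta-\theta=(\sum d\varphi^{\mathsf T}-\theta)V^{-1}$. With Gaussian tail bounds, this gives (a) and the first half of (b). The second half is Bernstein's inequality. Given the past at time $a$, the vector in (c) is centered Gaussian with second moment at most $C/\rho$, by Lemma 1 for $(\tilde\theta,D)$. A union bound over $(a,t)$ gives (c).

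These constants do not depend on $\kappa$ or $\kappa'$. Fix $\kappa$ so that (a) makes $\theta$ feasible in (8) and $2^{-\kappa\ell/h}\le1/T$. From now on we work on the good event. Until $\kappa'$ is chosen, constants do not depend on it.

Each episode starts with $|x(a)|^2\le C\ell$, by Lemma 2. Since $a\ge\ell$, (a) and (b) give $\|\hat W(a)-W\|\le C\sqrt{\ell/a}$. The choice (8) therefore ensures
$$\operatorname{tr}(\tilde XW)\le J_\rho+C\sqrt{\ell/a}.\tag{13}$$

*Step 2: one episode.* Put $e=(\theta-\tilde\theta)\varphi$, so that $x(t+1)=\tilde Fx(t)+e(t)+d(t)$. At any time $t$ in the episode we have $V(t)\ge V(a)$ and $\det V(t)\le2\det V(a)$. Hence $V(t)\le2V(a)$, and $\sum_{a\le s<t}|e(s)|^2\le C\ell$.

Bound the response to $x(a)$ and these errors by (7) for $\tilde\theta$, and the response to $d$ by (c). The proposed regressor then satisfies
$$|\varphi(t)|^2\le C\ell/\rho\le C\ell T^{3/2}.\tag{14}$$
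So the abort rule is never triggered, and $|x(b)|^2\le C\ell/\rho$.

Let $\mathcal I=[a,b-1)$, $\tau=|\mathcal I|\le a$ and $\Gamma=\sum_{\mathcal I}|\varphi|^2\le r(a)$. On $\mathcal I$, identity (3) for $\tilde\theta$ reads $q_\rho(\varphi)=\tilde X[x]-\tilde X[\tilde\theta\varphi]$. Also
$$\tilde X[x(t+1)]-\tilde X[\tilde\theta\varphi(t)]\le C|e(t)||\varphi(t)|+2d(t)^{\mathsf T}\tilde X\theta\varphi(t)+\tilde X[d(t)].$$
Sum over $\mathcal I$, and use (b), (13) and (14). Then do the same with (3) for the true system at level $2\rho$. We obtain
$$\sum_{\mathcal I}q_\rho\le\tau J_\rho+\gamma,\qquad\sum_{\mathcal I}q_{2\rho}\ge\tau J_{2\rho}-\gamma,\tag{15}$$
where $\gamma=C(\ell/\rho+\sqrt{\ell\Gamma}+\sqrt{\ell\tau})$.

By (1), (a) and (b), $c\tau-C\ell\le\sum_{\mathcal I}|d|^2\le C(\Gamma+\ell)$. Hence $\gamma\le\rho\Gamma/2+C\ell/\rho$. Subtracting the two bounds in (15) gives
$$\tau(J_{2\rho}-J_\rho)\le2\rho\Gamma+C\ell/\rho .$$
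Part 2) of Lemma 1 now compares the level $\rho$ in use with every level $s\in(0,1]$:
$$\tau\omega(\rho)\le\tau\omega(s)+(4\rho^2\Gamma+C\ell)/s .$$
Inserting this in the first bound of (15), we get
$$\sum_{\mathcal I}(q_0-J_0)\le\tau\omega(s)+\frac{4\rho^2\Gamma+C\ell}s-\frac{\rho\Gamma}2+\frac{C\ell}\rho .\tag{16}$$

*Step 3: summation.* Number the episodes $j=1,\dots,k$, where $k\le C\ell$. Put $r_j=r(a_j)$ and $r_{k+1}=r(T)$. The levels $\rho_j$ are nonincreasing.

The last step of episode $j$ and the safe phase after it take at most $C\ell$ steps. By (14) and Lemma 2, their total energy is at most $C(\ell/\rho_j+\ell^2)$. The first safe phase has energy at most $C\ell^2$, and $|x(T)|^2\le C\ell/\rho_k$. So (16) gives
$$Z_T\le T\omega(s)+\frac{4\sum_j\rho_j^2\Gamma_j+C\ell^2}s-\frac12\sum_j\rho_j\Gamma_j+\frac{C_2\ell^2}{\rho_k}+C\ell^3 .$$

The same energy bounds give $\rho_j\Gamma_j\ge\rho_k(r_{j+1}-r_j)-C\ell^2$ and $r_1\le\Lambda^2+C\ell^2$. Therefore
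$$\sum_j\rho_j\Gamma_j\ge\Lambda^2/\rho_k-\Lambda^2-C\ell^3 .$$
Choosing $\kappa'^2\ge2C_2$ cancels the term $C_2\ell^2/\rho_k$. Finally, since $\Gamma_j\le\min(r_j,r_{j+1}-r_j)$,
$$\sum_j\rho_j^2\Gamma_j=\Lambda^2\sum_j\frac{\Gamma_j}{r_j}\le\Lambda^2\sum_j\log_2\frac{r_{j+1}}{r_j}\le C\ell^3 .$$
This proves (9).

By the Cauchy–Schwarz inequality, the exceptional event contributes at most $C$ to $EZ_T^+$. By (5), $E|Z_T|\le2EZ_T^+\le C\ell^3G_T$. The last inequality of the theorem follows from Theorem 1. ∎

### D. Proof of Theorem 3

The construction needs a level $\rho$ at which a fixed share of $\omega(\rho_0)$ is concentrated.

**Lemma 4.** Under Assumption 1, for every $\rho_0\in(0,1]$ there is $\rho\in(0,\rho_0]$ with $\rho\mathcal E_\rho\ge c\,\omega(\rho_0)$.

*Proof.* Consider the set of $(\theta,W,\rho,y)$ for which the ARE of $q_\rho$ has a stabilizing solution $X$ with $y=\operatorname{tr}(XW)$. By the Tarski–Seidenberg theorem, it is described by sign conditions on finitely many polynomials. For fixed $(\theta,W)$, its section has empty interior in the $(\rho,y)$ plane. Multiply those defining polynomials that do not vanish identically on this plane. We obtain a nonzero polynomial, of degree at most some $k_0=k_0(n,m)$, with
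$$\sum_ia_i(J_\rho)\rho^i=0\qquad(\rho>0).\tag{17}$$

The nonzero $a_i$ have at most $k_0(k_0+1)$ complex zeros in total. Divide $[J_0,J_{\rho_0}]$ into $3k_0(k_0+1)+2$ equal intervals. Some interval $Y$ other than the first is at distance at least $|Y|$ from all these zeros. On $Y$, each nonzero $|a_i|$ varies by a factor of at most $2^{k_0}$.

If $J_\rho\in Y$, the two largest terms in (17) differ in modulus by a factor of at most $k_0$. Fix $y_0\in Y$. Then $\log\rho$ is within $C$ of one of the boundedly many numbers $(i-j)^{-1}\log|a_j(y_0)/a_i(y_0)|$. The preimage of $Y$ under $J$ is an interval $[\rho,\rho']$, so $\rho'\le C\rho$. By Lemma 1,
$$c\,\omega(\rho_0)\le J_{\rho'}-J_\rho\le C\rho\mathcal E_\rho .\qquad∎$$

Write $G=G_T(\theta)$ and $\rho_0=2/G$. Lemmas 1 and 4 provide $\rho$ with
$$\rho\le\rho_0\le1/2,\qquad T\rho\mathcal E_\rho\ge cG .\tag{18}$$
We drop the index $\rho$ from $X,L,F,z$.

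*Step 1: the two systems.* Put $\mathcal S=(I+\rho\mathcal Q)^{1/2}=\operatorname{diag}(S,\sqrt{1+\rho}\,I)$, so that $q_0(\mathcal S\varphi)=q_\rho(\varphi)$. For any $\vartheta$, the system $(S\vartheta\mathcal S^{-1},D)$ with cost $q_0$ becomes, in the variable $\mathcal S^{-1}\varphi$, the system $(\vartheta,S^{-1}D)$ with cost $q_\rho$. We work in this variable.

Let $y(\varphi)$ be the first coordinate of $z(\varphi)$. Let $\eta$ be a coordinate vector maximizing $\sum_{t\ge1}|\eta^{\mathsf T}XF^t|^2$. For a small constant $\varepsilon$, put $\delta=\varepsilon\sqrt\rho$ and define
$$\theta'\varphi=\theta\varphi+\delta\,y(\varphi)\,\eta,\qquad\theta^1=S\theta\mathcal S^{-1},\qquad\theta^2=S\theta'\mathcal S^{-1}.$$
The systems $\theta$ and $\theta'$ agree under $u=Lx$. All three new matrices are within $CG^{-1/2}$ of $\theta$. For large $T$ they have norm at most $2M$ and, by a Neumann series, satisfy (i) with the same $K$ and the bound $2M$.

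*Step 2: the Riccati solution for $\theta'$.* Along a path of $\theta'$ from $\xi$, (3) gives
$$\sum q_\rho=X[\xi]+\|z\|^2+\sum\big(2\delta y\,\eta^{\mathsf T}X\theta\varphi+\delta^2y^2X[\eta]\big).\tag{19}$$
The last sum has modulus at most $C\delta\|z\|\|\varphi\|$. If $\xi=0$, then (7) with $e=\delta y\eta$ gives $\sqrt\rho\|\varphi\|\le2\|z\|$. For small $\varepsilon$, paths of $\theta'$ from $0$ therefore satisfy
$$\frac\rho8\|\varphi\|^2\le\frac12\|z\|^2\le\sum q_\rho\le2\|z\|^2 .\tag{20}$$
So the ARE of $(\theta',q_\rho)$ has a stabilizing solution $X'$, with an associated map $z'$ as in (3). Both $\theta^1$ and $\theta^2$ are regular.

Every path of $\theta'$ from $\xi$ has the form $\psi+\chi$, where $\psi(t)=[I;L]F^t\xi$ and $\chi$ is a path of $\theta'$ from $0$. Since $F$ is stable, $z(\chi)$ can be any sequence in $\ell^2$. By (19), the cost of this path is
$$X[\xi]+2\delta\langle y(\chi),p\rangle+\sum q_\rho(\chi),\qquad p(t)=\eta^{\mathsf T}XF^{t+1}\xi .$$
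Minimizing with the help of (20) gives
$$\tfrac12\delta^2\|p\|^2\le(X-X')[\xi]\le2\delta^2\|p\|^2 .\tag{21}$$
By (10), $\rho\|p\|^2\le C(X-X_0)[\xi]$. Thus $X_0\le X'\le X$ once $\varepsilon$ is small enough, and we fix such an $\varepsilon$. It follows that $\theta^1,\theta^2\in\Theta_{2M}$.

Put $\Upsilon=\sum_{t\ge1}\|XF^t\|_F^2$. The Riccati relations $X=Q+\rho I+A^{\mathsf T}XF$ and $(1+\rho)L=-B^{\mathsf T}XF$ imply
$$\|F^t\|_F\le C(\|XF^t\|_F+\|XF^{t+1}\|_F),\qquad\|LF^t\|_F\le C\|XF^{t+1}\|_F .$$
Hence $\mathcal E_\rho\le C(1+\Upsilon)$ and $\|A\|^2=\|F-BL\|^2\le C\Upsilon$. So $\|A\|^2\mathcal E_\rho\le C\Upsilon$. By (18), (21) and the choice of $\eta$,
$$T\operatorname{tr}(X-X')\ge\frac{T\delta^2\Upsilon}{2n}\ge c\|A\|^2G .\tag{22}$$

*Step 3: the bound on $G_T(\theta^i)$.* Let $\psi$ now be the $q_{\rho_0}$-optimal path of $\theta$ from $\xi$, and put $\beta=(X_{\rho_0}-X_0)[\xi]$. By (3) and (10), $\|z(\psi)\|^2\le\beta$ and $\rho_0\|\psi\|^2\le\beta$.

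Add to $\psi$ the response of $\theta'$, under $u=Kx$, to the disturbance $\delta y(\psi)\eta$. The result is a path $\varphi$ of $\theta'$ from $\xi$ with $\|z\|^2+\rho_0\|\varphi\|^2\le C\beta$. Since $(X-X')[\xi]\le\beta$, (19) gives
$$\sum q_\rho(\varphi)+\rho_0\|\mathcal S\varphi\|^2\le X'[\xi]+C\beta .$$
The path $\psi$ itself satisfies this bound for $\theta$, with $X$ in place of $X'$. So the functions $\omega$ of $\theta^1$ and $\theta^2$ are at most $C\omega(\rho_0)\le CG/T$ at $\rho_0$. By (6), $G_T(\theta^i)\le CG$.

*Step 4: the loss from using $L$ on $\theta'$.* Define $\Xi x=z'([x;Lx])$. By (3) for $\theta'$,
$$\sum_{t\ge0}|\Xi F^t\xi|^2=(X-X')[\xi].$$

We claim that $x(t+1)=Fx(t)+e(t)$ and $x(0)=0$ imply $\|\Xi x\|\le C\|e\|$. Subtract from $[x;Lx]$ the response $\varphi^e$ of $\theta'$ to $e$ under $u=Kx$, which has norm at most $2M\|e\|$. The difference $\chi$ is a path of $\theta'$ from $0$ with $z(\chi)=-z(\varphi^e)$. By (20), $\|z'(\chi)\|^2=\sum q_\rho(\chi)\le C\|e\|^2$, and the claim follows.

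The Hankel matrix $(\Xi F^{i+j})_{i,j\ge0}$ therefore has norm at most $C$. Its rank is at most $n$, so its squared Frobenius norm $\sum_j(j+1)\|\Xi F^j\|_F^2$ is also at most $C$.

Let $x^d$ be the response to the noise under $u=Lx$. By (22),
$$\mu:=E\|\Xi x^d\|^2=\sum_j(T-1-j)_+\|\Xi F^jS^{-1}D\|_F^2\ge c\|A\|^2G-C .$$
Since $x^d$ is centered Gaussian, $E\|\Xi x^d\|^4\le3\mu^2$. By the Paley–Zygmund inequality, $\|\Xi x^d\|^2\ge\mu/4$ with probability at least $3/16$.

*Step 5: testing.* Fix a control law, and let $P$ and $P'$ be the laws of the data under $\theta$ and $\theta'$. By (5), the two regrets are at least $E\|z\|^2$ and $E'\|z'\|^2$.

Under $P'$, the sequence $\varphi-[x^d;Lx^d]$, continued after time $T$ by $u=Lx$, is a path of $\theta'$ from $0$. So (20) gives
$$\|z'\|\ge\|\Xi x^d\|-\sqrt2\,\|z\| .$$

Put $g=\min(\mu,1/\rho)$, which we may assume positive. Suppose that $E\|z\|^2\le c_1g$. By the chain rule, the relative entropy of $P$ with respect to $P'$ is at most $C\delta^2E\|z\|^2\le Cc_1$. The inequalities of Markov and Pinsker give
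$$P'(\|z\|^2>g/32)\le32c_1+C\sqrt{c_1}\le1/16$$
for a small constant $c_1$. Then $\|z'\|\ge\sqrt g/4$ with $P'$-probability at least $1/8$, so $E'\|z'\|^2\ge g/128$.

One of the two regrets is thus at least $cg$. Since $1/\rho\ge G/2$ and $\|A\|\le M$, the theorem follows. ∎

### E. Proof of Theorem 4

Letting $\rho\downarrow0$ shows that $F_0$ has spectral radius at most one and that $|z_0(\varphi)|^2=H_0[u-L_0x]$. Also $\|L_0\|\le C$. Put $\Sigma_k=\sum_{t<k}\|F_0^t\|^2$. By (3),
$$(X_\rho-X_0)[\xi]=\inf_{\text{paths from }\xi}\big(\|z_0\|^2+\rho\|\varphi\|^2\big).\tag{23}$$

Lemma 3 with $L=L_0$ gives $\omega(\rho)\le C(1/k+\rho\Sigma_k)$. Taking $\rho=1/(k\Sigma_k)$ in (6) proves the upper bound.

For the lower bound, fix $\rho\in(0,1]$ and let $k$ be the least positive integer with $k\Sigma_k\ge1/\rho$. Since $\Sigma_1=1$ and $\Sigma_{j+1}\le C\Sigma_j$, we have $k\Sigma_k\le C/\rho$. Choose a coordinate vector $\xi$ with $\sum_{t<k}|F_0^t\xi|^2\ge\Sigma_k/n$. On any path from $\xi$, the Cauchy–Schwarz inequality gives
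$$|x(t)-F_0^t\xi|^2\le C\Sigma_k\|z_0\|^2\qquad(t<k).$$
So either $\|z_0\|^2\ge c/k$ or $\|\varphi\|^2\ge\Sigma_k/(4n)$. In both cases the expression in (23) is at least $c/k$. Hence
$$T\omega(\rho)+1/\rho\ge c\,(T/k+k\Sigma_k).\qquad∎$$

## V. Conclusions

For a nonsingular state weight and nondegenerate Gaussian noise, adaptive control approaches the optimal cost in mean absolute error as fast as known-parameter control, up to a factor $\log^3T$. This holds uniformly on each class $\Theta_M$, including the boundary of Riccati solvability. The common rate is $G_T/T$. Away from $A=0$, the quantity $G_T$ is also the local regret of learning, up to the same factor.

The control uses the horizon and the bound $M$, and we do not claim that (8) can be solved efficiently. The sharp logarithmic factor, singular weights, and the degenerate martingale noise allowed in [1] are not treated here.
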